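# Sharp Asymptotic Limits of Calibrated Conformal Regression under a Size Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Tunable Prediction Set Size (TPSS) problem, the user fixes the size of a conformal prediction set and the procedure reports the coverage that this size affords. Tunable split conformal prediction (TsCP) spends half of its calibration data on choosing the level and half on calibrating it. We determine how much any other use of the data can gain. Our results are asymptotic and locally minimax. They concern procedures that threshold a fixed score and issue one report for all test inputs, under i.i.d. sampling, a label space of finite measure, and a density condition at the budget.

First, we find the exact frontier between the calibration error of the report and the mean squared deviation from the budget. If coverage given the report must equal the report, this deviation is at least four times that of split conformal prediction at the oracle level. An equal split, applied to a rescaled score, attains the bound. Second, for every size loss $\lambda x_+^p+x_-^p$ with $p>1$ and $\lambda\ge1$, we express the optimal risk of calibrated procedures as a one-dimensional variational problem. It follows that the best calibrated procedures need between one quarter and all of the data that optimally tuned TsCP needs. The fraction equals one only for squared error, and it tends to one quarter as the overflow penalty $\lambda$ grows.

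## 1 Introduction

Split Conformal Prediction (sCP) turns a score and a calibration sample into prediction sets with a prescribed coverage level (Papadopoulos et al., 2002). When the set size is prescribed instead, the level must be learned from the data. The set should then be close to its budget, and the reported level should remain correct although it was selected.

Existing methods balance these demands differently. Backward Conformal Prediction enforces the budget and bounds miscoverage through e-values (Gauthier et al., 2025), a bound that Liu et al. (2026) tighten by transforming the score. Sarkar & Kuchibhotla (2023) protect all levels at once with confidence bands. They also note that the level could be chosen on an extra split, which meets the target size only approximately. Cherian et al. (2024) study calibration of adaptively chosen levels. TsCP (Anonymous, 2026) chooses a rank on one half of the calibration set and evaluates it on the other. Its authors argue, in their Appendix D.4, that the extra half is a moderate cost.

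Whether this cost can be avoided is not addressed in these works. In selective inference, data splitting is often inadmissible (Fithian et al., 2014), and randomization can divide information more efficiently (Tian & Taylor, 2018; Rasines & Young, 2023; Leiner et al., 2021). One might therefore expect data reuse to improve TsCP. We know of no earlier lower bound for this question.

**Contribution.** We answer it with sharp asymptotic constants, for the procedures of Section 2 and under Assumption 2.1.

1. In Section 3, we determine which pairs of calibration error and mean squared size error are attainable. Under exact calibration, no procedure improves on the equal split.
2. In Section 4, we find the optimal size risk of calibrated procedures for all losses $\lambda x_+^p+x_-^p$ with $p>1$ and $\lambda\ge 1$. We approach it with a procedure that uses no split and is exactly calibrated in finite samples.
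3. In Section 5, we show that optimally tuned TsCP can be improved by at most a factor of four in sample size. This factor is sharp, and squared error is the only loss in the family that allows no improvement.

Our first lower bound combines the van Trees method (Gill & Levit, 1995) with the division of Fisher information between selection and inference (Fithian et al., 2014; Rasines & Young, 2023). The construction in Section 4 uses the reweighting principle of Tibshirani et al. (2019), with weights induced by randomization as in Hore & Barber (2025). The new elements are the lower bounds and the identification of the procedures that match them. All proofs are in Appendix A.

## 2 Preliminaries

**The TPSS setting.** Fix a score $s(x,y)$, a measure $|\cdot|$ on $\mathcal Y$, and a budget $\mathcal S(x)$. The test pair $(X_0,Y_0)$ and the $N$ calibration pairs are i.i.d. Define

$$V_x(t):=|\{y:s(x,y)\le t\}|,\qquad W(x,y):=V_x(s(x,y))-\mathcal S(x).$$

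Thus $W=W(X,Y)$ is the size needed to cover the label, minus the budget. Using such an index of nested sets as a score follows Gupta et al. (2022).

**Procedures.** Let $\mathcal C$ denote the calibration data together with an independent random seed. A *procedure* maps $\mathcal C$, for each $N$, to a *report* $R\in[0,1]$ and to sets

$$C(x)=\{y:s(x,y)\le t(x)\},\qquad t(x)\in[-\infty,\infty].$$

The threshold may depend on $x$ and $\mathcal C$ in any measurable way. This includes TsCP and Backward Conformal Prediction with their leave-one-out coverage reports. Write

$$H:=\mathbf 1\{Y_0\in C(X_0)\},\qquad D:=|C(X_0)|-\mathcal S(X_0).$$

A procedure is *calibrated* under a law if $\mathbb E[H\mid R]=R$ almost surely. This is the property that sCP has when its level is chosen independently of the calibration and test data.

**Assumption 2.1.** *The measure $|\mathcal Y|$ is finite, each $V_x$ is continuous, and $\mathcal S$ is bounded away from $0$ and $|\mathcal Y|$. Under the law $P$, the variable $W$ given $X=x$ has a density $g(\cdot\mid x)$. These densities are uniformly bounded and are continuous at $0$ uniformly in $x$. The function $g(x):=g(0\mid x)$ is bounded away from zero.*

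**Discussion of Assumption 2.1.** The assumption describes bounded regression problems and allows heteroscedasticity. For a basic example, take $\mathcal Y=[-2,2]$, $s(x,y)=|y-\hat\mu(x)|$ with $|\hat\mu|\le1$, and a constant budget in $(0,2)$. Let the residual be independent of $X$, with a continuous positive density on $[-1,1]$. Then $W$ is independent of $X$, and Assumptions 4.1, 4.3 and 5.1 of Anonymous (2026) hold as well.

**Risks.** Put $\theta_0:=P(W\le0)$ and $\sigma^2:=\theta_0(1-\theta_0)$. We evaluate procedures over the shrinking neighborhoods

$$\mathcal N_N:=\{Q:\ |dQ/dP-1|\le N^{-1/4}\}.$$

A neighborhood is needed because a procedure could otherwise simply guess $\theta_0$. Size errors are charged by

$$L(x)=\lambda x_+^p+x_-^p,\qquad p>1,\ \lambda\ge1, \tag{1}$$

so overflow costs $\lambda$ times as much as unused budget. Let $q=p/(p-1)$, and let $\|g\|_q$ be the norm in $L^q(P_X)$. The normalized size risk and calibration error are

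$$\mathcal R(L):=\limsup_{N\to\infty}\sup_{Q\in\mathcal N_N}\mathbb E_Q\,L\!\left(\frac{\sqrt N\,\|g\|_q\,D}{\sigma}\right),$$

$$\gamma^2:=\limsup_{N\to\infty}\sup_{Q\in\mathcal N_N}\frac N{\sigma^2}\,\mathbb E_Q\big(\mathbb E_Q[H\mid R]-R\big)^2 .$$

For $L(x)=x^2$ we write $\tau^2:=\mathcal R(L)$. Throughout, $G$ is a standard normal variable.

**The rescaled score.** Our constructions use

$$w(x):=\frac{g(x)^{q-1}}{\|g\|_q^q},\qquad Z(x,y):=\frac{W(x,y)}{w(x)},\qquad C_T(x):=\{y:Z(x,y)\le T\}.$$

Each $C_T(x)$ is a sublevel set of $s(x,\cdot)$. Its size is $\mathcal S(x)+w(x)T$, clipped to $[0,|\mathcal Y|]$. Fix $M>\sup|Z|$. The constructions are tuned to $P$ through $g$ and $\sigma$, but their finite-sample calibration guarantees do not require this tuning to be correct.

## 3 The Trade-off between Calibration and Size Control

### 3.1 Methodology

We embed TsCP in a family with a split fraction $f\in(0,1)$, a slack $\delta\ge0$, and a shrinkage factor $\beta\in[0,1]$. Divide the data into $\mathcal C_a$ and $\mathcal C_c$, of sizes $n_a=\lfloor fN\rfloor$ and $n_c=N-n_a$. Let $\hat F_a$ be the empirical distribution function of $Z$ on $\mathcal C_a$, and set

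$$j=\lfloor n_c\hat F_a(-\delta)\rfloor,\qquad R=\frac j{n_c+1},\qquad T=\beta Z^c_{(j)}. \tag{2}$$

Here $Z^c_{(j)}$ is the $j$-th smallest score in $\mathcal C_c$, and $Z^c_{(0)}=-M$. The output is $C_T$.

For even $N$, $f=1/2$ and $\beta=1$, this is TsCP on the score $Z$ with slack $\delta w(x)$, without its truncation of extreme levels. In the basic example it is TsCP on the original score.

### 3.2 Theoretical Analysis

**Proposition 3.1 (Risk of splitting).** *With $\beta=1$, procedure (2) is calibrated under every law for which $Z$ has no atoms. Under Assumption 2.1, with $\delta=c\sigma/\sqrt N$ and $L$ as in (1),*

$$\mathcal R(L)=\mathbb E\,L\!\left(\frac G{\sqrt{f(1-f)}}-c\right).$$

For comparison, suppose an oracle supplies $\theta=Q(W\le0)$. Running sCP on all $N$ scores $Z_i$ at level $\theta-c\sigma/\sqrt N$ then has risk $\mathbb EL(G-c)$. At zero slack the oracle has $\tau^2=1$, while TsCP has $\tau^2=4$. The next theorem shows that this gap cannot be reduced.

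**Theorem 3.2 (Exact frontier).** *Under Assumption 2.1, every procedure with finite $\gamma$ and $\tau$ satisfies*

$$\max_{0\le f\le1}\Big\{\gamma\sqrt f+\tau\sqrt{f(1-f)}\Big\}\ge1. \tag{3}$$

*Conversely, if nonnegative numbers $(\gamma_0,\tau_0)$ satisfy (3), then some procedure has $\gamma\le\gamma_0$ and $\tau\le\tau_0$. In particular, $\gamma=0$ forces $\tau^2\ge4$, with equality for the equal split with $\delta=0$ and $\beta=1$.*

The lower boundary of the region (3) is

$$\gamma^2=\frac{(2f-1)^2}{f^3},\qquad \tau^2=\frac{1-f}{f^3},\qquad \tfrac12\le f\le1.$$

It runs from TsCP, at $(\gamma,\tau)=(0,2)$, to the rule that outputs the budget set $C_0$ and reports its empirical coverage, at $(1,0)$. Since $\gamma=0$ allows calibration errors of order $o(N^{-1/2})$, the usual $O(1/N)$ conservativeness of conformal methods does not evade the bound.

The proof shows that every procedure divides its information, whether or not it divides its sample. The report uses some fraction $f$ of the Fisher information about $\theta$, and only the remainder can correct the set given the report. Under exact calibration, the two resulting errors add up to at least $1/f+1/(1-f)\ge4$.

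## 4 Exact Calibration without Splitting

A split always produces an asymptotically Gaussian size error. We now allow the noise in the report to have other shapes.

### 4.1 Methodology

Let $\kappa$ be a strictly positive probability mass function on $\mathbb Z$.

**Algorithm 1.**

1. Let $B$ count the calibration scores $Z_i\le0$. Draw $\xi\sim\kappa$, put $J=B-\xi$, and report $R=J/N$ clipped to $[0,1]$.
2. Compute
$$u=\left(1-R-R\,\frac{N-B}{B+1}\,\frac{\kappa(\xi+1)}{\kappa(\xi)}\right)_+,\qquad v=\left(R-(1-R)\,\frac B{N+1-B}\,\frac{\kappa(\xi-1)}{\kappa(\xi)}\right)_+ .$$
3. If $u+v=0$, set $T=0$. Otherwise make one of two moves.
   - With probability $u/(u+v)$, move *down*. Round $(u+v)(B+1)$ to an integer $i$, and let $T$ be the $i$-th largest nonpositive score.
   - With probability $v/(u+v)$, move *up*. Round $(u+v)(N-B+1)$ to an integer $i$, and let $T$ be the $i$-th smallest positive score.
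4. Output $C_T$.

Rounding is to one of the two nearest integers, at random and without bias. The index $i=0$ gives $T=0$. Since $u+v\le1$, the index exceeds the number of available scores by at most one. In that case $T=-M$ for a down move and $T=M$ for an up move.

### 4.2 Theoretical Analysis

**Proposition 4.1 (Finite-sample calibration).** *If $Z_0,\dots,Z_N$ are exchangeable and almost surely distinct, Algorithm 1 is calibrated for every $\kappa$.*

Define

$$\Lambda(L):=\inf_k\int L\!\left(\frac{k'(z)}{k(z)}-z\right)k(z)\,dz, \tag{4}$$

where $k$ ranges over positive, locally absolutely continuous probability densities on $\mathbb R$. Call $k$ *regular* if it is the convolution of a compactly supported law with a nondegenerate Gaussian.

**Theorem 4.2 (Optimal size risk).** *Suppose that Assumption 2.1 holds and that $L$ is as in (1).*

*(a) Every procedure that is calibrated under all $Q\in\mathcal N_N$, for all large $N$, has $\mathcal R(L)\ge\Lambda(L)$.*

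*(b) If $k$ is regular and $\kappa(i)\propto k(i/(\sigma\sqrt N))$, the risk of Algorithm 1 equals the integral in (4). The infimum of these risks is $\Lambda(L)$.*

**Remark 4.3 (Input-dependent reports).** If $W$ is independent of $X$ under $P$, then (3) and Theorem 4.2(a) also hold for reports that depend on $X_0$. The basic example therefore gives the same lower bounds for that larger class of procedures.

## 5 Comparison with TsCP

By Proposition 3.1, the best split with $\beta=1$ has $f=1/2$. With the best slack, its risk is

$$\Lambda_{\rm split}(L)=2^p\Lambda_0(L),\qquad \Lambda_0(L):=\min_{c\in\mathbb R}\mathbb EL(G-c).$$

The minimizer is nonnegative because $\lambda\ge1$. Unnormalized risks scale as $N^{-p/2}$, so

$$\operatorname{eff}(L):=\big(\Lambda(L)/\Lambda_{\rm split}(L)\big)^{2/p}$$

is the fraction of the sample that the best calibrated procedures need to match optimally tuned TsCP.

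**Theorem 5.1 (How far TsCP can be improved).** *For the losses (1):*

*(a) $1/4\le\operatorname{eff}(L)\le1$.*

*(b) $\operatorname{eff}(L)=1$ if and only if $p=2$ and $\lambda=1$.*

*(c) For each fixed $p>1$, $\operatorname{eff}(L)\to1/4$ as $\lambda\to\infty$.*

In (4), equal splitting corresponds to a Gaussian $k$ of unit variance. The gain in (c) comes from a density proportional to $e^{+z^2/2}$ on a long interval. There $k'/k-z=0$, so calibration requires no first-order change to the budget set. When overflow is very costly, the price of learning the level thus becomes negligible relative to the oracle risk $\Lambda_0$, while splitting still pays a factor of four.

## 6 Conclusion

In the setting of Section 2, the equal split of TsCP is asymptotically optimal among calibrated procedures for squared size error. It is strictly suboptimal for every other loss in (1), by a factor of at most four in sample size. Our results do not cover finite label spaces, or input-dependent reports when $W$ depends on $X$. We have also not studied the estimation of the tuning quantities $g$ and $\sigma$.

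## Appendix A: Theoretical Proofs

### A.1 Notation and two reductions

For $Q\in\mathcal N_N$, let

$$\theta=Q(W\le0),\qquad I_i=\mathbf 1\{W_i\le0\},\qquad B=\sum_{i=1}^NI_i,\qquad A=\mathbb E_Q[H-I_0\mid\mathcal C].$$

The coverage given $\mathcal C$ is $\theta+A$. Put $\epsilon_N=1/\log N$. All $O$ and $o$ terms are uniform over the laws considered. An event is *negligible* if its probability is $O(N^{-r})$ for every $r$.

The lower bounds use only the following members of $\mathcal N_N$:

$$P_\theta=\theta P(\cdot\mid W\le0)+(1-\theta)P(\cdot\mid W>0),\qquad |\theta-\theta_0|\le r_N:=\sigma^2N^{-1/4}.$$

In those proofs, $\theta$ has the prior density $\nu(\theta)\propto\big(1-(\theta-\theta_0)^2/r_N^2\big)_+^4$, and $\mathbb E$ includes the prior. Rescaling shows that $\|\nu'/\nu\|_4=O(N^{1/4})$. The likelihood is proportional to $\theta^B(1-\theta)^{N-B}$, so the derivative of the joint log density is

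$$\ell=\frac{B-N\theta}{\theta(1-\theta)}+\frac{\nu'(\theta)}{\nu(\theta)}.$$

Binomial moment bounds give $\mathcal I:=\mathbb E\ell^2=(1+o(1))N/\sigma^2$ and $\|\ell\|_4=O(\sqrt N)$. Let $\psi(\theta,\mathcal C)$ be bounded, with a bounded continuous derivative in $\theta$. Since $\nu$ vanishes at the endpoints, integration by parts gives

$$\mathbb E[\psi\ell]=-\mathbb E[\partial_\theta\psi]. \tag{5}$$

**Lemma A.1 (From size to coverage).** *Suppose $\mathcal R(L)<\infty$. Under the laws $P_\theta$ we have $\mathbb E_\theta|H-I_0|=O(N^{-1/2})$. Moreover $A=A'+A''$, where*

$$\mathbb E_\theta L(\sqrt NA'/\sigma)\le\mathcal R(L)+o(1),\qquad |A''|\le1,\qquad \mathbb E_\theta|A''|=O(N^{-p/2}\log^pN).$$

*Proof.* If $H=1$ then $W_0\le D$, and if $H=0$ then $W_0\ge D$. Since $W_0$ has a density given $(\mathcal C,X_0)$, almost surely

$$H-I_0=\mathbf 1\{0<W_0\le D\}-\mathbf 1\{D<W_0\le0\}.$$

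The densities are bounded, so $\mathbb E_\theta|H-I_0|=O(\mathbb E_\theta|D|)=O(N^{-1/2})$.

Let $A''=\mathbb E_\theta[(H-I_0)\mathbf 1\{|D|>\epsilon_N\}\mid\mathcal C]$ and $A'=A-A''$. Markov's inequality gives the bound on $\mathbb E_\theta|A''|$.

Write $D(x)=|C(x)|-\mathcal S(x)$. We have $dP_\theta/dP=1+o(1)$, and $g(t\mid x)=g(x)+o(1)$ uniformly in $x$ and $|t|\le\epsilon_N$. Hölder's inequality therefore gives

$$A'_\pm\le(1+o(1))\int g(x)D(x)_\pm\,dP_X(x)\le(1+o(1))\,\|g\|_q\,\mathbb E_\theta[D_\pm^p\mid\mathcal C]^{1/p}.$$

Raise both inequalities to the power $p$, add them with weights $\lambda$ and $1$, and take expectations. ∎

**Lemma A.2 (From coverage to size).** *Suppose the output is $C_T$, where $|T|\le M$ and $T$ does not depend on the test pair. Suppose each moment of $\sqrt NA$ is bounded, uniformly in $N$ and $Q\in\mathcal N_N$. Then $\sqrt N(T-A)\to0$ in every $L^r$, $r<\infty$, and*

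$$\mathbb E_QL(\sqrt N\|g\|_qD/\sigma)=\mathbb E_QL(\sqrt NA/\sigma)+o(1).$$

*Proof.* Under $P$, the density of $Z$ at $z$ is $\mathbb E[w(X)g(zw(X)\mid X)]$. As $z\to0$, it tends to $\mathbb E[w(X)g(X)]=1$. Under $Q$, the distribution function $F$ of $Z$ therefore has density $1+o(1)$ on $[-\epsilon_N,\epsilon_N]$.

Now $A=F(T)-F(0)$. For large $N$, the event $|A|\le\epsilon_N/2$ implies

$$|T|<\epsilon_N,\qquad T=(1+o(1))A,\qquad D=w(X_0)T.$$

Its complement is negligible, and $T$, $A$ and $D$ are bounded. The claims follow because $T$ is independent of $X_0$ and $\mathbb E_Qw(X_0)^p=\|g\|_q^{-p}+o(1)$. ∎

### A.2 Proof of Proposition 3.1

The index $j$ is independent of $\mathcal C_c$. Given $j\ge1$, the variable $F(Z^c_{(j)})$ has law $\mathrm{Beta}(j,n_c+1-j)$, with mean $R$. For $j=0$, both it and $R$ vanish. This proves calibration.

Write $A=(R-\theta)+(F(Z^c_{(j)})-R)$, and note that $F(-\delta)=\theta-(1+o(1))\delta$. Take any sequence $Q_N\in\mathcal N_N$ and multiply both terms by $\sqrt N/\sigma$. The first converges in law to a normal variable with mean $-c$ and variance $1/f$, by the binomial central limit theorem. Given $j$, the second converges to a centered normal variable with variance $1/(1-f)$, by the central limit theorem for uniform order statistics. All moments of both terms are bounded, so Lemma A.2 gives the risk. The same argument with a nonrandom rank and all $N$ scores gives the oracle risk. ∎

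### A.3 Proof of Theorem 3.2

**Step 1: The information used by the report.** Define

$$\ell_1=\mathbb E[\ell\mid\theta,R],\qquad f_N=\mathbb E\ell_1^2/\mathcal I\in[0,1].$$

Since $\mathbb E[\ell\ell_1]=\mathbb E\ell_1^2$,

$$\|\ell_1\|_2^2=f_N\mathcal I,\qquad \|\ell_1-f_N\ell\|_2^2=f_N(1-f_N)\mathcal I. \tag{6}$$

The calibration error is $b=R-\mathbb E[H\mid\theta,R]=R-\theta-\mathbb E[A\mid\theta,R]$. Applying (5) to $R-\theta$ gives

$$1=\mathbb E[(R-\theta)\ell_1]=\mathbb E[b\ell_1]+\mathbb E[A\ell_1]. \tag{7}$$

**Step 2: The coverage adjustment is nearly orthogonal to $\ell$.** The probabilities

$$a_0=\mathbb P(H=1\mid I_0=0,\mathcal C),\qquad a_1=\mathbb P(H=0\mid I_0=1,\mathcal C)$$

do not depend on $\theta$, and $A=(1-\theta)a_0-\theta a_1$. By (5) and Lemma A.1,

$$\mathbb E[A\ell]=\mathbb E[a_0+a_1]=O(\mathbb E|H-I_0|)=o(1).$$

Subtracting $f_N$ times this identity from (7) yields

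$$1-o(1)=\mathbb E[b\ell_1]+\mathbb E[A(\ell_1-f_N\ell)]. \tag{8}$$

**Step 3: The lower bound.** Use Lemma A.1 with $L(x)=x^2$. The contribution of $A''$ to (8) is at most

$$2\|A''\|_{4/3}\|\ell\|_4\le2(\mathbb E|A''|)^{3/4}\|\ell\|_4=O(N^{-1/4}\log^{3/2}N)=o(1).$$

Also $\|b\|_2\le(\gamma+o(1))\sigma/\sqrt N$ and $\|A'\|_2\le(\tau+o(1))\sigma/\sqrt N$. Cauchy–Schwarz and (6) now give

$$1\le\gamma\sqrt{f_N}+\tau\sqrt{f_N(1-f_N)}+o(1),$$

which proves (3).

**Step 4: Attainment.** Take $\delta=0$ in (2), and write $A_\beta$ for its coverage adjustment. Monotonicity of $F$ gives $|A_\beta|\le|A_1|$. Lemma A.2 thus applies to both, and shows that $\sqrt N(A_\beta-\beta A_1)\to0$ in $L^2$. Since $\mathbb E_Q[A_1\mid R]=R-\theta$,

$$\mathbb E_Q[H\mid R]-R=-(1-\beta)(R-\theta)+o_{L^2}(N^{-1/2}).$$

The limits in Section A.2 then give

$$\gamma=\frac{1-\beta}{\sqrt f},\qquad \tau=\frac\beta{\sqrt{f(1-f)}}.$$

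Let $f$ maximize the expression in (3) for $(\gamma_0,\tau_0)$; necessarily $f>0$. If $f<1$, choose $\beta=\min\{1,\tau_0\sqrt{f(1-f)}\}$. Then $\tau\le\tau_0$, and (3) gives $\gamma\le\gamma_0$. If $f=1$, then $\gamma_0\ge1$, and the rule $T=0$, $R=B/N$ has $(\gamma,\tau)=(1,0)$. ∎

### A.4 Proof of Proposition 4.1

Given $I_0,\dots,I_N$ and the seed, the scores on each side of zero are exchangeable. If $I_0=1$, a down move with index $i$ excludes the test label with probability $i/(B+1)$, and other moves include it. If $I_0=0$, an up move includes it with probability $i/(N-B+1)$, and other moves exclude it. Hence

$$\mathbb P(H=0\mid I_0=1,B,\xi)=u,\qquad \mathbb P(H=1\mid I_0=0,B,\xi)=v.$$

Fix a value $j$ of $J$, with corresponding report $r$. Given $B+I_0=m$, the event $I_0=1$ has probability $m/(N+1)$. For $1\le m\le N$, put

$$\pi_1=m\,\kappa(m-1-j),\qquad \pi_0=(N+1-m)\,\kappa(m-j).$$

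At $(B,J)=(m-1,j)$ we have $u=(1-r-r\pi_0/\pi_1)_+$. At $(B,J)=(m,j)$ we have $v=(r-(1-r)\pi_1/\pi_0)_+$. With these values,

$$(N+1)\,\mathbb E\big[(H-r)\mathbf 1\{J=j\}\mid B+I_0=m\big]=\pi_1(1-r-u)-\pi_0(r-v).$$

Both products equal $\min\{\pi_1(1-r),\pi_0r\}$, so the difference vanishes. The conditional expectation also vanishes for $m=0$, where $v=r$, and for $m=N+1$, where $u=1-r$. Thus $\mathbb E[H\mid J]=R$, which implies calibration. ∎

### A.5 Proof of Theorem 4.2

Call a pair of random variables $(\zeta,d)$ *admissible* if $d\in L^p$ and

$$\mathbb E[(d+\zeta)\phi(\zeta)+\phi'(\zeta)]=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R). \tag{9}$$

By approximation, (9) then holds for all $\phi\in C_c^1(\mathbb R)$.

**Step 1: Three equal infima.** We show that $\Lambda(L)$ equals both the infimum of $\mathbb EL(d)$ over admissible pairs and the infimum in (4) over regular densities.

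If $k$ has a finite integral in (4), integration by parts shows that $\zeta\sim k$ and $d=(k'/k)(\zeta)-\zeta$ form an admissible pair. It therefore suffices to find, for each admissible pair, regular densities whose integrals exceed $\mathbb EL(d)$ by arbitrarily little.

We first make $\zeta$ bounded. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero, and put $\chi_a(z)=\chi(z/a)$. Reweight the probability by $\chi_a(\zeta)^p/\mathbb E\chi_a(\zeta)^p$, and replace $d$ by $d+p\chi_a'(\zeta)/\chi_a(\zeta)$. Applying (9) to $\chi_a^p\phi$ shows that the new pair is admissible. By homogeneity of $L$, its expected loss is

$$\frac{\mathbb EL\big(\chi_a(\zeta)d+p\chi_a'(\zeta)\big)}{\mathbb E\chi_a(\zeta)^p},$$

which tends to $\mathbb EL(d)$ as $a\to\infty$ by dominated convergence.

Now suppose $\zeta$ is bounded. Let $\tilde\zeta=\zeta+\eta G$, with $G$ independent of the pair and $\eta>0$. Its density $k$ is regular. Applying (9) conditionally on $G$,

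$$\mathbb E[(d+\zeta)\phi(\tilde\zeta)]=-\mathbb E\phi'(\tilde\zeta)=\mathbb E[(k'/k)(\tilde\zeta)\phi(\tilde\zeta)].$$

Hence $(k'/k)(\tilde\zeta)-\tilde\zeta=\mathbb E[d-\eta G\mid\tilde\zeta]$. By Jensen's inequality, the integral for $k$ is at most $\mathbb EL(d-\eta G)$, which tends to $\mathbb EL(d)$ as $\eta\to0$.

**Step 2: Calibration given the total count.** Consider a procedure as in (a) with $\mathcal R(L)<\infty$. Under $P_\theta$, the law of all the data given $B+I_0$ does not depend on $\theta$. For bounded measurable $\psi$, calibration gives

$$0=\sum_{m=0}^{N+1}\binom{N+1}m\theta^m(1-\theta)^{N+1-m}\,\mathbb E[(H-R)\psi(R)\mid B+I_0=m]$$

on an interval of $\theta$. By completeness of the binomial family, each conditional expectation vanishes. Consequently $H-R$ is orthogonal to every bounded function of $(R,B+I_0)$.

Put $h=\sigma\sqrt N$ and $\zeta_N=(B-NR)/h$. For every $\phi\in C_c^\infty(\mathbb R)$, we obtain

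$$\mathbb E[(H-R)\phi(\zeta_N+I_0/h)]=0. \tag{10}$$

**Step 3: Limit points are admissible.** Calibration gives $R-\theta=\mathbb E[A\mid\theta,R]$. By Lemma A.1, $\mathbb E|R-\theta|=O(N^{-1/2})$, and hence $\mathbb E|\zeta_N|=O(1)$. Expand (10) to first order and multiply by $N/h=h/\sigma^2$:

$$\frac Nh\,\mathbb E[(H-R)\phi(\zeta_N)]+\frac1{\sigma^2}\,\mathbb E[(H-R)I_0\phi'(\zeta_N)]=o(1). \tag{11}$$

In the second term, replacing $H$ by $I_0$ and $R$ by $\theta_0$ costs $o(1)$. Since $\mathbb E[I_0\mid\theta,\mathcal C]=\theta$, that term equals $\mathbb E\phi'(\zeta_N)+o(1)$.

Conditioning on $(\theta,\mathcal C)$, the first term equals

$$\mathbb E\left[\left(\frac{\sqrt NA}\sigma+\zeta_N-\frac{B-N\theta}h\right)\phi(\zeta_N)\right].$$

Applying (5) to $\theta(1-\theta)\phi(\zeta_N)$ gives

$$\mathbb E[(B-N\theta)\phi(\zeta_N)]=-\mathbb E\Big[\Big(1-2\theta+\theta(1-\theta)\frac{\nu'(\theta)}{\nu(\theta)}\Big)\phi(\zeta_N)\Big]=O(N^{1/4})=o(h).$$

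Also $\sqrt N\,\mathbb E|A''|\to0$, because $p>1$. With $d_N=\sqrt NA'/\sigma$, equation (11) therefore becomes

$$\mathbb E[(d_N+\zeta_N)\phi(\zeta_N)+\phi'(\zeta_N)]\to0.$$

By Lemma A.1, $d_N$ is bounded in $L^p$ and hence uniformly integrable. The pairs $(\zeta_N,d_N)$ are tight, and any subsequential limit in law $(\zeta,d)$ is admissible. Step 1 and Fatou's lemma give

$$\Lambda(L)\le\mathbb EL(d)\le\limsup_N\mathbb EL(d_N)\le\mathcal R(L).$$

This proves (a).

**Step 4: The risk of Algorithm 1.** Let $k$ be the density of $U+\eta G$, with $U$ bounded and independent of $G$. It has Gaussian tails. The function $\rho=k'/k$ is Lipschitz, since

$$\rho'(z)=\eta^{-4}\operatorname{Var}(U\mid U+\eta G=z)-\eta^{-2}.$$

Put $\zeta=\xi/h$ and $d=\rho(\zeta)-\zeta$. By Riemann approximation, $\zeta$ converges in law to $k$, with all moments.

Outside a negligible event, $|\zeta|\le\log N$ and $|B/N-\theta_0|\le2N^{-1/4}$. When these bounds hold and $N$ is large,

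$$R=\frac BN-\frac{\sigma\zeta}{\sqrt N},\qquad \frac{\kappa(\xi\pm1)}{\kappa(\xi)}=1\pm\frac{\rho(\zeta)}h+O\!\left(\frac{\log^2N}N\right).$$

Substituting into the definitions of $u$ and $v$ gives, uniformly,

$$u=\frac\sigma{\theta_0\sqrt N}\,(-d+o(1))_+,\qquad v=\frac\sigma{(1-\theta_0)\sqrt N}\,(d+o(1))_+. \tag{12}$$

Condition on $B$, $\xi$, the move and its index $i$.

- After a down move, $-A/\theta$ has law $\mathrm{Beta}(i,B+1-i)$. Such a move requires $u>0$, so $v=o(N^{-1/2})$ by (12).
- After an up move, $A/(1-\theta)$ has law $\mathrm{Beta}(i,N-B+1-i)$. Here $v>0$, so $u=o(N^{-1/2})$.
- If there is no move, then $A=0$, and $d=o(1)$ by (12).

For $i=0$, the beta law means the point mass at zero. In every case, the conditional mean of $\sqrt NA/\sigma$ is $d+o(1)$.

The centered $L^r$ norm of a $\mathrm{Beta}(i,m+1-i)$ variable is $O(\sqrt i/m)$ for fixed $r$. Here $i=O(\sqrt N\log N)$ and $m$ is of order $N$, so this norm is $o(N^{-1/2})$. Thus $\sqrt NA/\sigma-d\to0$ in every $L^r$. Lemma A.2 gives $\mathcal R(L)=\int L(\rho(z)-z)k(z)\,dz$, and Step 1 completes the proof of (b). ∎

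### A.6 Proof of Remark 4.3

If $W$ is independent of $X$ under $P$, the same holds under every $P_\theta$, and $X$ has law $P_X$. Take a rule with report $R(\mathcal C,X_0)$ and size error $D(\mathcal C,X_0)$. Define a procedure that draws $X'\sim P_X$ from its seed, reports $R(\mathcal C,X')$, and outputs

$$\{y:W(x,y)\le D(\mathcal C,X')\}.$$

Under each $P_\theta$, the pair $(R,H)$ has the same law as before. The new size error lies between $0$ and $D(\mathcal C,X')$, so its expected loss is no larger. The lower-bound proofs use only the laws $P_\theta$, so their conclusions apply to the original rule. ∎

### A.7 Proof of Theorem 5.1

**Part (a).** If $k$ is normal with mean $c$ and variance one, and $\zeta\sim k$, then $(k'/k)(\zeta)-\zeta=c-2\zeta$ has the law of $2G-c$. Hence $\Lambda\le\Lambda_{\rm split}$.

Now let $k$ be regular, $\zeta\sim k$, and $d=(k'/k)(\zeta)-\zeta$. Take $G$ independent of $\zeta$. Integrating by parts in each variable gives, for $\phi\in C_c^\infty(\mathbb R)$,

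$$\mathbb E[(k'/k)(\zeta)\phi(G-\zeta)]=\mathbb E\phi'(G-\zeta)=\mathbb E[G\phi(G-\zeta)].$$

Thus $\mathbb E[d\mid G-\zeta]=G-\zeta$. Jensen's inequality, followed by conditioning on $\zeta$, yields

$$\mathbb EL(d)\ge\mathbb EL(G-\zeta)\ge\Lambda_0.$$

So $\Lambda\ge\Lambda_0=2^{-p}\Lambda_{\rm split}$.

**Part (b).** For squared error, Theorems 3.2 and 4.2(b), applied to the basic example, give $\Lambda\ge4=\Lambda_{\rm split}$.

Conversely, suppose $\Lambda=\Lambda_{\rm split}$. Then a normal density $k_0$ with some mean $c$ and variance one minimizes (4). For $\phi\in C_c^\infty(\mathbb R)$, perturb it to the density proportional to $k_0e^{\epsilon\phi}$. With $d=c-2z$, differentiation at $\epsilon=0$ gives

$$\int\big[L'(d)\phi'(z)+(L(d)-\Lambda)\phi(z)\big]k_0(z)\,dz=0.$$

Since $k_0'/k_0=(d+c)/2$, integration by parts away from $d=0$ yields

$$2L''(d)-\tfrac12(d+c)L'(d)+L(d)=\Lambda\qquad(d\ne0).$$

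For $d>0$, this reads

$$\lambda\Big[2p(p-1)d^{p-2}-\tfrac{cp}2d^{p-1}+\big(1-\tfrac p2\big)d^p\Big]=\Lambda.$$

Letting $d\to\infty$ forces $p=2$, then $c=0$, and then $\Lambda=4\lambda$. The equation for $d<0$ now gives $\Lambda=4$, so $\lambda=1$.

**Part (c).** Put $a=\sqrt{2\log\lambda}$ and take

$$k(z)\propto\begin{cases}e^z,&z\le0,\\ e^{z^2/2},&0\le z\le a,\\ \lambda e^{-(z-a)},&z\ge a.\end{cases}$$

This function is continuous, and its normalizing constant is at least $\lambda$. On the three pieces, $k'/k-z$ equals $1-z$, $0$ and $-(1+z)$, respectively. Hence

$$\Lambda\le\int_0^\infty\big[(1+t)^p+(1+a+t)^p\big]e^{-t}\,dt=(1+o(1))a^p.$$

To bound $\Lambda_0$ from below, fix $\epsilon\in(0,1)$. If $c\ge(1-\epsilon)a$, Jensen's inequality gives $\mathbb EL(G-c)\ge(1-\epsilon)^pa^p$. Otherwise,

$$\mathbb EL(G-c)\ge\lambda\,\mathbb P\big(G>(1-\epsilon)a+1\big)=\exp\Big\{\tfrac12a^2\big(1-(1-\epsilon)^2+o(1)\big)\Big\},$$

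which exceeds $a^p$ for large $\lambda$. Therefore $\Lambda_0\ge(1-o(1))a^p$.

Together with $\Lambda\ge\Lambda_0$ from (a), these bounds give $\Lambda/\Lambda_0\to1$. Since $\Lambda_{\rm split}=2^p\Lambda_0$, we conclude that $\operatorname{eff}(L)\to1/4$. ∎
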